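\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[margin=.9in]{geometry}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\eps}{\varepsilon}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{\bf Recovering every visible object in scale-invariant images with occlusion}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A model of the visual world should tell us how much of a scene can be inferred from an image. For the dead leaves model of occlusion the relevant probabilities are known exactly, but in practice they can be evaluated for only about a dozen pixels. Here we answer the question in the limit of high resolution. Objects are convex, with bounded aspect ratio and inverse-cube distributed sizes that extend down to the pixel scale. Each has a random uniform intensity, pixels carry independent additive noise, and the observer knows these distributions. We prove that a single image then determines the depth, intensity and visible part of every object that is not completely hidden. This holds at any fixed noise level, even when all objects are black or white, and although each object occupies a vanishing fraction of the pixels. In natural units, objects can be recovered down to depth 2, where the field of view becomes completely covered. Their contours disappear at depth 1. The proof builds a feedforward hierarchy of features tuned to depth, using high-order differences of correlation functions with respect to log distance.
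\end{abstract}

\section{Introduction}

Someone looking into a forest sees distant trunks through gaps in nearer foliage. The farther the trunk, the smaller and more scattered are its visible fragments, and the harder they are to tell from the clutter around them. At some depth nothing is visible at all. Does perception fail before that depth is reached, or can an ideal observer identify everything that is in sight?

The natural setting for this question is the dead leaves model \cite{Matheron}, in which independent opaque objects are stacked in depth. With an inverse-cube distribution of sizes, the model is approximately scale invariant and matches many statistics of natural images \cite{Ruderman,LMH}. The probability that given points fall into given objects has an exact formula \cite{GR,BGR,Pitkow}. Pitkow \cite{Pitkow} used it to relate image features to their hidden causes, including object membership and relative depth, and proposed the model as a basis for studying perceptual inference. That solution sums over all partitions of the pixels, which limits it to about a dozen of them. A recent implementation of the resulting ideal observer handles nine or ten \cite{Mahncke}. These calculations leave open what can be inferred from a whole image.

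There are two reasons to expect that little can be. First, as ever smaller objects are admitted, the values at any fixed set of points converge to white noise \cite{LMH,GR}. Any given object is almost entirely hidden by smaller ones. Second, inference fails early in a closely related model. Color a square black or white and divide it repeatedly into quarters. Let each quarter keep its parent's color with probability $2^{-t}$, and otherwise repaint it at random. The original paint can survive at all levels if $t<2$. Yet the finest level retains information about its color only if $t<1$, the Kesten--Stigum threshold \cite{BRZ,EKPS}. Over half of its range, this surface is visible but cannot be perceived.

Here we show that the dead leaves model has no such gap. An object at depth $t$ appears in a fraction $O(n^{-t})$ of the pixels of an $n\times n$ image, and can remain visible if $t<2$. We prove that every object that remains visible can be recovered as $n\to\infty$. Its depth is recovered as a number, without stereopsis, perspective or motion. For $t>1$ this happens even though no part of the object's contour can be seen.

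The proof exploits the property behind the exact solution \cite{Ruderman,Pitkow}: what lies behind a layer of leaves is another dead leaves scene. We show that a feature which ignores all surfaces nearer than a given depth can be used to build one which ignores slightly more. The step does not shrink as it is repeated, so any depth below 2 is reached in finitely many steps.

\section{Results}

\subsection{Scenes and their images}

Let $S$ be a random open convex set in the plane, with mean area 1. We assume that it contains the disc of radius $a_->0$ about the origin and lies within the disc of radius $a_+$, for constants $a_\pm$. A \emph{leaf} $\ell$ is a set $x+rS$ with a depth $t_\ell$ and an intensity $c_\ell$. The \emph{scene} is a Poisson process of leaves with mean measure
\[
dx\; r^{-3}dr\; \Pp(dS)\; dt\; \chi(dc),\qquad x\in\R^2,\quad 0<r\le1,\quad t>0 .
\]
Here $\chi$ is any probability distribution on $\R$ other than a point mass. Smaller depths are nearer to the viewer. With this normalization, a point avoids all leaves with depth less than $t$ and size $r\ge\rho$ with probability $\rho^t$.

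The field of view is $\Omega=(0,1)^2$. Fix $r_0>0$. To form the \emph{image} $I_n$, discard the leaves with $r<r_0/n$. At each pixel of $n^{-1}\Z^2\cap\Omega$, record the intensity of the nearest remaining leaf that contains it, and add independent noise with a fixed distribution $\nu$. We assume nothing about $\nu$. The observer knows the model and sees only $I_n$. The ellipses with gaussian intensities and white noise texture used in \cite{Pitkow} are a special case, including the cluttered regime in which the smallest leaves fit between pixels.

Let $U_t$ be the closed set left uncovered by the leaves of all sizes with depth less than $t$. The \emph{visible part} of a leaf is
\[
V_\ell=\ell\cap U_{t_\ell}\cap\Omega,
\]
and the leaf is \emph{visible} if this set is not empty. For a compact set $B$, let
\[
\tau(B)=\sup\{t:U_t\cap B\neq\emptyset\}
\]
be the greatest depth that can be seen within $B$. The \emph{depth map} is the collection of these numbers over all closed dyadic squares $B\subset\Omega$.

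\subsection{Recovering the visible scene}

We call a function of the scene \emph{recoverable} if it is the limit in probability of functions of $I_n$ as $n\to\infty$. Compact sets are compared in the Hausdorff metric. The posterior distribution of a recoverable quantity concentrates at its true value, so the following theorem also describes the ideal observer.

\begin{theorem}\label{main}
In the model above, the following hold.
\begin{enumerate}
\item[(a)] The depth map is recoverable. For any fixed square and accuracy, the estimate can be computed by a feedforward network with a bounded number of layers and $O(n^2)$ operations.
\item[(b)] The visible leaves, and only these, can be arranged in a list such that for each entry the depth $t_\ell$, the intensity $c_\ell$ and the closure of the visible part $V_\ell$ are recoverable.
\item[(c)] Almost surely, each leaf that is not visible appears in no pixel of $I_n$ once $n$ is large enough. All visible leaves have depth less than $2$, and every interval of depths in $(0,2)$ contains a visible leaf with positive probability.
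\end{enumerate}
\end{theorem}

The network applies a fixed bounded function to each pixel and then uses weighted sums, products and thresholds. Its weights depend on the model and on $n$.

Part (c) shows that no further leaf could be added to the list in (b). It belongs to the classical theory of random cutouts, where the covering threshold and the dimension $2-t$ of $U_t$ are well known \cite{Zahle,BJT,Broman}. The new content is in (a) and (b).

\subsection{Contours disappear before surfaces}

One might expect objects to be found by their edges. For the deeper half of the visible range this is impossible.

\begin{theorem}\label{contours}
\begin{enumerate}
\item[(a)] Almost surely, the visible contour $\partial\ell\cap U_{t_\ell}\cap\Omega$ of each visible leaf is determined by the depth map. A given leaf with depth less than $1$, whose boundary meets $\Omega$, has an infinite visible contour with positive probability. If the shapes are ellipses, this determines the whole leaf, including its hidden part.
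\item[(b)] Almost surely, the boundary of each leaf with depth greater than $1$ has a neighborhood that is covered by finitely many nearer leaves. Deforming the leaf within that neighborhood does not change $I_n$ once $n$ is large enough.
\end{enumerate}
\end{theorem}

Between depths 1 and 2, therefore, the observer can determine which fragments belong to one object, and how bright and how distant it is, without seeing any of its boundary.

\subsection{Features tuned to depth}\label{features}

To describe the estimator we measure lengths in pixels. A \emph{$k$-box} is a closed axis-parallel square of side $k$. A leaf \emph{cuts} a box if it meets the box without containing it.

For $b=(v,c)\in[0,3]\times\R$, consider a box viewed against an opaque \emph{backdrop} of depth $v$ and intensity $c$. In front of the backdrop we place the Poisson process of leaves that cut the box, with sizes in $[r_0,\infty)$. There are finitely many of these. We write $\Pp_b$ and $\E_b$ for the resulting probabilities and expectations.

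A \emph{feature} $f$ is a function of the pixel values in a $k$-box with integer corners, specified for every large integer $k$, with $|f|\le1$. Its \emph{tuning} is
\[
F(v,c)=\E_{(v,c)}f .
\]
We write $\bar F(v)=\int F(v,c)\chi(dc)$ and $\delta F(v,c)=F(v,c)-\bar F(3)$. A quantity is \emph{negligible} if it is $O(k^{-p})$ for every $p$. A feature is \emph{silent before $s$} if $\E_{(v,c)}|f|$ is negligible uniformly over $v<s$ and $c$.

For a measurable function $h:\R\to[-\frac12,\frac12]$, let $z(c)$ be $\int h(c+y)\nu(dy)$ minus its average over $\chi$. Thus $|z|\le1$ and $\bar z=0$. We need two kinds of features.

\begin{itemize}
\item An \emph{$(s,\eps)$-gate} takes values in $\{0,1\}$, is silent before $s$, and has tuning at least $1/k$ whenever $v\ge s+\eps$.
\item An \emph{$(s,\eps)$-probe} for $h$ is silent before $s$ and satisfies
\begin{equation}\label{probe}
\delta F(v,c)=Ae^{-\lambda v}\bigl(z(c)+O(k^{-\gamma})\bigr)\qquad(s+2\eps\le v\le3).
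\end{equation}
Here $\gamma>0$ is a constant, and $A>0$ and $\lambda\ge0$ depend on $k$ with $|\log A|+\lambda=O(\log k)$.
\end{itemize}

When a gate fires, it is strong evidence that no nearby leaf covers its box. A probe carries a weak signal about the intensity of a distant backdrop.

\begin{proposition}\label{exist}
For all $0\le s<2$ and $0<\eps\le\frac12$ there is an $(s,\eps)$-gate, and an $(s,\eps)$-probe for every $h$.
\end{proposition}

A single pixel is a probe with $s=0$. Averaging a probe over an image does not isolate a deep object, because leaves just behind depth $s$ contribute much more. We instead correlate two copies of the probe, separated by about $e^\Lambda$ box widths. As a function of $\Lambda$, this correlation is a Laplace transform over depths near $s$. A finite difference in $\Lambda$ of high order reverses the weighting, so that the deepest surface contributes most. Thresholding the pooled result leads to a gate at depth $s+3\eps$. Multiplying the old probe by this gate gives a new probe, and the cycle repeats.

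High-order differences amplify errors. Because the probe is silent before $s$, however, only a range of depths of width $O(\eps)$ has to be resolved. In a box of side $R$ the amplification is then $R^{O(\eps\log(1/\eps))}$, whereas the errors have relative size $R^{-1/2}$. Neither exponent depends on the number of earlier cycles, so one value of $\eps$ serves throughout (Methods).

\section{Discussion}

We have shown that, in the limit of high resolution, the objects that can be recovered from a scale-invariant dead leaves image are exactly the visible ones. The convergence of such images to white noise concerns fixed finite sets of points. The whole image retains the visible scene.

The contrast with the repainted square of the Introduction comes from depth order. In that model, small patches are painted over large ones at a rate that does not depend on what lies beneath. In the dead leaves model, the amount of clutter in front of a surface is proportional to its depth, at every scale. Clutter hides a surface but also labels it. On trees, reconstruction beyond the Kesten--Stigum threshold is possible for some channels \cite{Mossel}, but for ergodic channels with finitely many states it is lost under sufficiently strong observation noise \cite{JM}. Here any fixed amount of noise is tolerated.

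Several of our tools have precedents. The two-box formula below is the two-point calculation of \cite{Ruderman,LMH}, applied to features. Inversion of a Laplace transform by high-order differences goes back to Hausdorff, Post and Widder \cite{Widder}. Suppressing false alarms by demanding many separated witnesses is in the spirit of \cite{Mossel}. The new step is to alternate the inversion with gating, which keeps it stable down to the covering threshold.

\subsection{Limits of the result}

Our results are asymptotic. Each cycle raises the box size to a large power, so the network is not practical at photographic resolutions, and we do not obtain the best rate of convergence. The theorems concern each fixed leaf as $n$ grows, and make no claim about leaves that are only a few pixels wide. We also assume that the model is known, that depth is independent of size, and that textures are white noise.

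Additivity of the noise is used only to find a suitable function $h$ and to identify intensities. The recovery of depths and visible parts holds for any sensor that responds independently at each pixel to the intensity there, provided some $z$ has nonzero variance. One-bit pixels can suffice.

\subsection{Depth from a hierarchy of correlations}

The estimator never enumerates segmentations or traces a contour. It multiplies pairs of local responses, pools them over space and applies a threshold, and later stages use larger receptive fields to reach greater depths. This suggests a test of human vision. In black and white dead leaves displays, an object at depth greater than 1 supplies a cue to its presence and distance with no visible contour. It would be interesting to know whether observers can use it.

\section{Methods}

The \emph{mass} of a geometrically defined class of leaves is its expected number per unit depth. Constants may depend on the model and on fixed parameters, but not on box sizes or backdrops. Within each argument the box sides are comparable to fixed powers of one another, so negligibility has one meaning. Elementary facts about masses and about $U_t$ are proved in the Supporting Information.

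\subsection{Backdrops and pairs of boxes}

Let $Q$ be a $k$-box inside a $K$-box with backdrop $b=(v,c)$. The \emph{local backdrop} $b_Q=(t_Q,c_Q)$ is the depth and intensity of the nearest leaf that contains $Q$, or $b$ if there is none. Leaves that cut $Q$ are independent of those that contain it. So, given $b_Q$, the pixels of $Q$ have law $\Pp_{b_Q}$.

By Lemma \ref{masses}, $\Pp_b(t_Q\ge t)=(k/K)^t$ for $t\le v$. A feature of $Q$ with tuning $F$, regarded as a feature of the larger box, therefore has tuning $M_{\log(K/k)}F$, where
\[
M_\Lambda F(v,c)=e^{-\Lambda v}F(v,c)+\int_0^v\Lambda e^{-\Lambda t}\bar F(t)\,dt .
\]
These operators preserve constants and satisfy $M_\Lambda M_{\Lambda'}=M_{\Lambda+\Lambda'}$. Also,
\begin{equation}\label{delta}
\delta M_\Lambda F(v,c)=e^{-\Lambda v}\delta F(v,c)-\int_v^3\Lambda e^{-\Lambda t}\,\overline{\delta F}(t)\,dt .
\end{equation}
Hence $|\delta M_\Lambda F|\le4e^{-\Lambda v}$ when $|F|\le1$. Since $\bar z=0$, if $F$ satisfies \eqref{probe} then so does $M_\Lambda F$, with $\lambda+\Lambda$ in place of $\lambda$.

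Now let $Q_1$ and $Q_2=Q_1+(m,0)$ be $k$-boxes inside an $R$-box, with $m/k$ large and local backdrops $b_i=(t_i,c_i)$. The leaves containing $Q_1$ but not $Q_2$ have mass $\Lambda=\Lambda(m)=\log(m/k)+O(1)$, as do those containing $Q_2$ but not $Q_1$. Those that contain both and cut the $R$-box have mass $\beta=\log(R/k)-\Lambda$. The three classes are independent. Therefore, for $t,t'\le v$,
\begin{align}
\Pp_b(t_1\ge t,\ t_2\ge t')&=e^{-\beta\max(t,t')-\Lambda(t+t')},\label{tails}\\
\E_b\bigl[F(b_1)G(b_2)\bigr]&=M_\beta\bigl[(M_\Lambda F)(M_\Lambda G)\bigr](b).\label{twobox}
\end{align}

\begin{lemma}\label{pair}
If features $f,g$ have tunings $F,G$, then
\[
\E_b\bigl[f(Q_1)g(Q_2)\mid b_1,b_2\bigr]=F(b_1)G(b_2)+O(k/m).
\]
If $f$ is silent before $s'$ and $g$ is silent before $s$, the error has negligible mean absolute value outside the event $\{t_1\ge s',t_2\ge s\}$.
\end{lemma}

\begin{proof}
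Call a leaf a bridge if it meets both boxes but does not contain both. Bridges have mass $O(k/m)$ by Lemma \ref{masses}. Condition on the depth and intensity of the nearest leaf in each of the three classes. Since $\Lambda\ge1$, the conditional probability that there is a bridge is still $O(k/m)$. Given that there is none, the leaves cutting the two boxes form independent Poisson processes, each lacking only a class of mass $O(k/m)$. This proves the first claim. For the second, both $\E_b[|f(Q_1)|;t_1<s']$ and $\E_b[|F(b_1)|;t_1<s']$ are negligible, and likewise for $g$.
\end{proof}

\subsection{Moving a probe behind a gate}

\begin{lemma}\label{newprobe}
Suppose $s'\le s\le2$ and $s+\eps-s'\le\frac12$. Given an $(s',\eps)$-probe $f$ for $h$ and an $(s,\eps)$-gate $g$, there is an $(s,\eps)$-probe for $h$.
\end{lemma}

\begin{proof}
In an $R$-box take $k=\lfloor R^{1/p}\rfloor$ and $m=\lfloor R/2\rfloor$, with $p$ a large constant. Set
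\[
f_0=\overline{M_\Lambda F}(3),\qquad g_0=\overline{M_\Lambda G}(3)\ge k^{-1}e^{-\Lambda(s+\eps)} .
\]
The new feature is $\frac12(f(Q_1)-f_0)g(Q_2)$. It is silent before $s$ because $g$ is. By \eqref{twobox}, twice its tuning equals $M_\beta\Pi+\mathcal E$, where
\[
\Pi=(\delta M_\Lambda F)(M_\Lambda G),\qquad
\mathcal E(b)=\E_b\bigl[f(Q_1)g(Q_2)-F(b_1)G(b_2)\bigr].
\]
Let $v\ge s+2\eps$. Then $M_\Lambda G=g_0+O(e^{-\Lambda v})=g_0(1+O(ke^{-\Lambda\eps}))$, and $ke^{-\Lambda\eps}\le k^{-\gamma}$ if $p$ is large. Thus
\[
\Pi(v,c)=g_0Ae^{-(\lambda+\Lambda)v}\bigl(z(c)+O(k^{-\gamma})\bigr).
\]
Since $\bar z=0$, the same formula holds for $\delta\Pi$. By \eqref{delta},
\begin{equation}\label{newsignal}
\delta M_\beta\Pi(v,c)=g_0Ae^{-(\lambda+\Lambda+\beta)v}\bigl(z(c)+O(k^{-\gamma})\bigr).
\end{equation}

To bound $\delta\mathcal E(v,c)$, use the same leaves and noise with the backdrop $(v,c)$ and with a backdrop at depth 3. On the event $\max(t_1,t_2)<v$, the pixels and local backdrops of the two boxes agree, so this event contributes nothing. By Lemma \ref{pair} and \eqref{tails}, the rest contributes
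\[
O\bigl((k/R)\,e^{-(\beta+\Lambda)v-\Lambda s'}\bigr).
\]
Relative to the prefactor in \eqref{newsignal}, this is
\[
O\bigl(k^2R^{-1}e^{\Lambda(s+\eps-s')}e^{3\lambda}/A\bigr)=O(k^CR^{-1/2}),
\]
with $C$ independent of $p$. For large $p$ it is $O(k^{-\gamma})$. This gives \eqref{probe} at side $R$, with exponent $\gamma/p$.
\end{proof}

\subsection{Differencing the correlation function}

For all small $\omega\neq0$, the characteristic functions satisfy $\hat\nu(\omega)\neq0$ and $|\hat\chi(\omega)|<1$. So one of $h(y)=\frac12\cos\omega y$ and $h(y)=\frac12\sin\omega y$ has $\sigma^2=\int z^2d\chi>0$. Fix this $h$, and put $\kappa=\sigma^2/10$.

A feature $\phi$ of $R$-boxes with tuning $\Phi$ is \emph{$(s,\eps,H)$-steep} if it is silent before $s$ and, for every $v\in[s+3\eps,s+5\eps]$, there is $W(v)\ge R^{-4}$ such that for all $c$,
\begin{equation}\label{steep}
\Phi(v,c)\ge\kappa W(v),\qquad |\Phi(t,c)|\le W(v)R^{-H(v-t)}\quad(0\le t\le v).
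\end{equation}

\begin{lemma}\label{newsteep}
For every $H\ge1$ there is $\eps_0(H)>0$, depending on $H$ alone, with the following property. If $\eps\le\eps_0(H)$ and $s+5\eps\le2$, then an $(s,\eps)$-probe for $h$ yields an $(s,\eps,H)$-steep feature.
\end{lemma}

\begin{proof}
\emph{Construction.} Put
\[
L=\log R,\qquad H_1=3H+2,\qquad J=\lceil12\eps(H_1+2)L\rceil .
\]
Choose $\eps_0\le1/100$ so that, for each $\eps\le\eps_0$ and all large $R$,
\begin{equation}\label{cost}
(9/\eps)^J\le R^{1/4}.
\end{equation}
In particular $J\le L/8$. Use the probe $f$ at side $k=\lfloor R^{1/p}\rfloor$, where $p\ge8$ is so large that $2|\log A|+6\lambda\le\eps L/2$. The constants of the probe thus affect $p$ but not $\eps_0$.

Let $\Lambda_j=L/2+j$ for $0\le j\le J$. By Lemma \ref{masses}(c) there are integers $m_j\asymp ke^{\Lambda_j}=O(R^{3/4})$ with $\Lambda(m_j)=\Lambda_j+O(R^{-1/2})$. With $Q$ in the lower left corner of the $R$-box, define
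\[
\phi=9^{-J}\sum_{j=0}^Jw_j\,f(Q)\,f\bigl(Q+(m_j,0)\bigr),\qquad
w_j=(-1)^j\binom Jje^{j(s-6\eps)} .
\]
Since $\sum|w_j|\le(1+e^2)^J\le9^J$, we have $|\phi|\le|f(Q)|$. So $\phi$ is a feature, silent before $s$.

\emph{The filter.} The weights send $e^{-\Lambda\xi}$ to
\[
Z(\xi)=\sum_jw_je^{-\Lambda_j\xi}=e^{-L\xi/2}\bigl(1-e^{-(\xi-s+6\eps)}\bigr)^J,
\]
and send $\Lambda^ie^{-\Lambda\xi}$ to $(-1)^iZ^{(i)}(\xi)$. For $|\xi-s|\le5\eps$,
\begin{equation}\label{Zbounds}
\frac{Z'}{Z}\ge\frac{J}{12\eps}-\frac L2\ge\Bigl(H_1+\frac32\Bigr)L,\qquad
|Z^{(i)}|=O(L^iZ)\quad(i\le3).
\end{equation}
Let $\lambda_1=\log(R/k)$ and $X(v)=A^2e^{-(2\lambda+\lambda_1)v}Z(v)$. On $[s,s+5\eps]$,
\begin{equation}\label{Xbounds}
X'\ge H_1LX,\qquad X(v)\ge R^{-\eps}\eps^Je^{-(\lambda_1+L/2)v}.
\end{equation}

\emph{Reduction to the two-box formula.} Fix $v\in[s,s+5\eps]$. At negligible cost, set $F=0$ at depths less than $s$. Write $\mathcal C(\Lambda)$ for the right side of \eqref{twobox} with $G=F$:
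\begin{equation}\label{corr}
\mathcal C(\Lambda)=e^{-(\lambda_1-\Lambda)v}(M_\Lambda F)^2(v,c)
+\int_s^v(\lambda_1-\Lambda)e^{-(\lambda_1-\Lambda)v'}\,\overline{(M_\Lambda F)^2}(v')\,dv' .
\end{equation}
By Lemma \ref{pair} and \eqref{tails}, the $j$th product has mean
\[
\mathcal C(\Lambda(m_j))+O\bigl(R^{-1/2}e^{-(\lambda_1+L/2)s}\bigr).
\]
Replacing $\Lambda(m_j)$ by $\Lambda_j$ changes the law of $(b_1,b_2)$ by a factor $1+O(R^{-1/2})$, which adds an error of the same order. By \eqref{cost} and \eqref{Xbounds}, for large $R$,
\begin{equation}\label{reduce}
\Bigl|9^J\Phi(v,c)-\sum_jw_j\mathcal C(\Lambda_j)\Bigr|\le X(s).
\end{equation}

\emph{Expansion.} Let $u=s+2\eps$, and split $F=F_1+F_2+F_3$ as follows. At depths less than $u$, take $F_1=F$ and $F_2=F_3=0$. At depths $t\ge u$, take $F_1=\bar F(3)$ and $F_2=Ae^{-\lambda t}z(c)$, so that $F_3=O(k^{-\gamma})Ae^{-\lambda t}$. Then
\[
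M_\Lambda F_2(v',c)=\one_{v'\ge u}\,Ae^{-\lambda v'}z(c)\,e^{-\Lambda v'} .
\]
The other two terms have the forms
\[
M_\Lambda F_1(v',c)=\int e^{-\Lambda t}(\pi_0+\Lambda\pi_1)(dt),\qquad
M_\Lambda F_3(v',c)=\int Ae^{-\lambda t}e^{-\Lambda t}(\pi_2+\Lambda\pi_3)(dt),
\]
with signed measures that do not depend on $\Lambda$. The measures $\pi_0,\pi_1$ have total variation $O(1)$. They live on $[s,\min(u,v')]$, because $F_1$ is constant beyond $u$. The measures $\pi_2,\pi_3$ live on $[s,v']$ and have total variation $O(k^{-\gamma})$.

Expanding the squares writes \eqref{corr} as a superposition of terms $e^{-\lambda_1v'}e^{-\Lambda\xi}$, multiplied by polynomials of degree at most 3 in $\Lambda$ and $\lambda_1$. Here $s\le t,t'\le v'\le v$ and
\[
\xi=t+t'-v'\in[s-5\eps,\ \min(t,t')].
\]
We apply the filter and \eqref{Zbounds} to three groups of terms.

Terms involving $F_1$ have $\xi\le\min(u,v')$. As $e^{-\lambda_1\xi}Z(\xi)$ is increasing,
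\[
e^{-\lambda_1v'}Z(\xi)\le e^{-\lambda_1u}Z(u)\le R^{\eps/2}X(u).
\]
Since $A\le R^{\eps/4}$, their total is $O(L^3R^{3\eps/4})X(u)$.

The remaining terms involving $F_3$ carry the factor $A^2e^{-\lambda(t+t')}=A^2e^{-\lambda(v'+\xi)}$. As $e^{-\lambda\xi}Z(\xi)$ is increasing and $\xi\le v'$, their total is $O(L^3k^{-\gamma})X(v)=o(X(v))$.

The terms involving only $F_2$ vanish if $v<u$. Otherwise they give
\[
z(c)^2X(v)+\sigma^2\int_u^vA^2e^{-(2\lambda+\lambda_1)t}\bigl(\lambda_1Z(t)+Z'(t)\bigr)dt .
\]
The integrand equals $X'+2(\lambda+\lambda_1)X$, which lies between $X'$ and $2X'$. So this contribution lies between $\sigma^2(X(v)-X(u))$ and $3X(v)$.

\emph{Conclusion.} Together with \eqref{reduce}, these estimates give
\[
9^J|\Phi(t,c)|\le4X(t)+R^\eps X(u)\quad(s\le t\le s+5\eps),
\]
and $9^J\Phi(v,c)\ge(\sigma^2-o(1))X(v)-R^\eps X(u)$ for $v\ge u$. If $v\ge s+3\eps$, then $v-u\ge\eps$ and $v-u\ge(v-s)/3$. Hence \eqref{Xbounds} gives
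\[
R^\eps X(u)\le R^{-\eps}R^{-H(v-s)}X(v).
\]
This proves \eqref{steep} for $t\ge s$, with $W(v)=5\cdot9^{-J}X(v)$. By \eqref{cost} and \eqref{Xbounds}, $W(v)\ge R^{-4}$. The case $t<s$ then follows from silence.
\end{proof}

\subsection{Pooling over space}\label{poolsection}

Fix $0<\theta\le\frac18$. Inside a $K$-box, take all $k$-boxes $Q_i$ whose lower left corners lie in $\lceil K^\theta\rceil\Z^2$. Here $k\le K^{\theta/2}$ is a fixed positive power of $K$, up to rounding. Let $b_i=(t_i,c_i)$ be their local backdrops, and set
\[
N_t=\#\{i:t_i\ge t\},\qquad \bar N_t=\#\{i\}\,(k/K)^t\asymp K^{2-2\theta}(k/K)^t .
\]
Then $\E_bN_t\le\bar N_t$, with equality if $t\le v$.

\begin{lemma}\label{pool}
Let $s,t\le2-4\theta$, and let $f$ be silent before $s$. Uniformly in the backdrop,
\[
\E_b\Bigl|\sum_if(Q_i)-\sum_iF(b_i)\Bigr|=O(kK^{-\theta}\bar N_s),\qquad \E_bN_t^2=O(\bar N_t^2).
\]
\end{lemma}

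\begin{proof}
Boxes with $t_i<s$ contribute negligibly. Call a leaf large if its diameter is at least $K^\theta/2$. Only large leaves can meet two boxes. The box $Q_i$ is cut by a large leaf with probability $O(kK^{-\theta})$, independently of $b_i$, so such boxes contribute $O(kK^{-\theta}\bar N_s)$.

Condition on all large leaves and all leaves that contain some $Q_i$. The boxes not cut by large leaves are now independent, and $f(Q_i)$ has mean $F(b_i)+O(kK^{-\theta})$. Their fluctuations contribute $O(\bar N_s^{1/2})$. This is $O(K^{-\theta}\bar N_s)$, because $\bar N_s$ is at least of order $K^{2\theta}$.

For boxes a distance $d$ apart, the leaves that contain both and cut the $K$-box have mass at most $\log(K/d)+O(1)$. Hence
\begin{equation}\label{second}
\Pp_b(t_i\ge t,\ t_j\ge t)=O\bigl((k/K)^{2t}(K/d)^t\bigr).
\end{equation}
Summing over pairs, with $t\le2-4\theta$, proves the second claim.
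\end{proof}

\subsection{Building the next gate}

\begin{lemma}\label{newgate}
Let $H=120/\theta$, $\eps\le\theta/50$ and $s+5\eps\le2-4\theta$. An $(s,\eps,H)$-steep feature $\phi$ yields an $(s+3\eps,\eps)$-gate.
\end{lemma}

\begin{proof}
\emph{A first test.} Pool $\phi$ at side $k=\lfloor K^{\theta/12}\rfloor$, so that $k^H\asymp K^{10}$. Let $u=s+\frac72\eps$ and $\Theta=W(u)\bar N_u$. Say that the $K$-box \emph{passes} if $\sum_i\phi(Q_i)\ge\Theta$.

Since $\bar N_s\le K^{7\eps/2}\bar N_u$ and $W(u)\ge k^{-4}$, the error in Lemma \ref{pool} is $O(K^{-\theta/2}\Theta)$. By \eqref{steep} and silence,
\[
\E_b\sum_{i:\,t_i<s+3\eps}|\Phi(b_i)|=O\bigl(W(u)K^{-5\eps}\bar N_s\bigr)=O(K^{-\eps}\Theta).
\]
So a box with backdrop depth $v<s+3\eps$ passes with probability $O(K^{-\eps})$.

Suppose instead that $v\in[s+4\eps,s+5\eps]$. The terms $\Phi(b_i)$ with $t_i\ge s+3\eps$ are positive, and sum to at least $\kappa W(v)N_v$. By \eqref{steep}, $\kappa W(u)\le W(v)k^{-H\eps/2}$. Also $\bar N_v\ge K^{-3\eps/2}\bar N_u$, so $W(v)\bar N_v/\Theta\to\infty$. By Lemma \ref{pool} and the Paley--Zygmund inequality, $N_v\ge\bar N_v/2$ with probability bounded below. So the box passes with probability at least some constant $q>0$.

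\emph{Suppressing false alarms.} Fix an integer $M$, and put $\eta=1/(4M)$ and $D=32M^2$. A cluster is a $D\times D$ array of $K$-boxes with gaps $C_0K$. We choose $C_0$ so that leaves of diameter at least $C_0K$ cut a given $K$-box with probability at most $q/2$. Place $M$ clusters more than $K^{1+\eta}$ apart, inside a box of side $K'\asymp K^{1+\eta}$. The new test fires if every $K$-box in every cluster passes.

Let the $K'$-box have backdrop depth less than $s+3\eps$. Now call a leaf large if its diameter is at least $K^{1+\eta}$. The number of large leaves that cut some $K$-box is Poisson with mean $O(K^{-\eta})$. It is therefore less than $D/8$, except with probability $O(K^{-M})$.

The boundary of a convex set consists of four monotone arcs, so it meets at most $8D$ boxes of a cluster. Outside the exceptional event, each cluster therefore has a box that no large leaf cuts. Condition on the large leaves and choose one such box in each cluster. These boxes are independent. Each has a local backdrop nearer than $s+3\eps$, and its cutting leaves are conditioned on an event of probability $1-o(1)$. Each thus passes with probability $O(K^{-\eps})$, and the test fires with probability $O(K^{-\eps M})$.

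Now let the backdrop depth be in $[s+4\eps,s+5\eps]$. Consider the leaves that contain one of the $K$-boxes, or meet one and have diameter at least $C_0K$. Among the leaves cutting the $K'$-box, these have mass at most $\eta\log K+O(1)$ per cluster. They are all absent with probability at least of order $K^{-3M\eta}=K^{-3/4}$. On that event the boxes are independent, and each passes with probability at least $q/2$. So the test fires with probability at least of order $K^{-3/4}$.

Finally, put the $K'$-box inside a box of side $K''\in\{2K',2K'+1\}$. Whenever the outer backdrop has depth at least $s+4\eps$, the inner one has depth in $[s+4\eps,s+5\eps]$ with probability bounded below. Thus, for each $M$ and all large $K''$, the test has tuning at most $(K'')^{-\eps M/2}$ before depth $s+3\eps$, and at least $1/K''$ from depth $s+4\eps$ onward. Letting $M$ grow slowly enough with $K''$ gives a gate.
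\end{proof}

\begin{proof}[Proof of Proposition \ref{exist}]
Apply $h$ to one pixel of a $k$-box. The leaves that contain this pixel and cut the box have mass $\lambda=\log k+O(1)$, and $\delta F=e^{-\lambda v}z(c)$. This is a $(0,\eps)$-probe.

Fix $\theta$, and take $\eps\le\min(\theta/50,\eps_0(120/\theta))$. While $s+5\eps\le2-4\theta$, Lemmas \ref{newsteep}, \ref{newgate} and \ref{newprobe} turn a probe at $s$ into a gate and a probe at $s+3\eps$. Once the gates exist, Lemma \ref{newprobe} gives probes for any other $h$. Both $\theta$ and $\eps$ can be arbitrarily small, and a gate or probe remains one when its transition interval, $[s,s+\eps]$ or $[s,s+2\eps]$, is enlarged. This covers all the stated parameters.
\end{proof}

\subsection{Estimating the depth map}\label{depthsection}

We return to the scene itself. A dyadic square $B$ becomes a $K$-box in pixel units, with $K\asymp n$. Inserting a backdrop at depth 3 changes $I_n$ with probability $O(n^2n^{-3})$, so we may do so. Given the local backdrop $b$ of $B$, the leaves cutting $B$ have law $\Pp_b$, conditioned on the absence of sizes greater than $n$. That event has probability bounded below by a constant of the model. All our upper bounds on expectations of nonnegative quantities therefore remain valid, up to this constant.

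We use the natural random measure $\mu_t$ on $U_t$, constructed in Text \ref{cutouts}. If $U_t$ meets $B$ then $\mu_t(B)>0$ almost surely, for all but countably many $t<2$ (Lemma \ref{visible}). Also, $N_t/\bar N_t$ converges to a positive multiple of $\mu_t(B)$ (Lemma \ref{count}).

\begin{proof}[Proof of Theorem \ref{main}(a)]
A square of side $\rho$ fails to lie within a single leaf nearer than $t$ with probability $O(\rho^t)$. Tiling a bounded set by $O(\rho^{-2})$ such squares shows that $U_t$ is almost surely empty for $t>2$. So $\tau(B)\le2$.

Fix $\theta$ and let $\eps=\theta/50$. For each $s\in\{0,\eps,2\eps,\dots\}$ with $s+2\eps\le2-4\theta$, apply an $(s,\eps)$-gate of side $k=\lfloor K^{\theta/4}\rfloor$ to every $Q_i$. Let $\hat\tau$ be the largest $s$ for which some gate fires, or 0 if none does.

If $\tau(B)<s$, then $B$ is covered by finitely many open leaves nearer than $s$. For large $n$, every $Q_i$ lies within one of them. The probability that a box with $t_i<s$ fires at level $s$ is negligible.

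If $\tau(B)>s+2\eps$, choose a nonexceptional $t\in(s+\eps,s+2\eps)$, so that $\mu_t(B)>0$. The tunings at level $s$ sum to at least $N_t/k$. The error in Lemma \ref{pool} is $O(K^{-\theta/2+2\eps}\bar N_t/k)$. By Lemma \ref{count}, some gate at level $s$ fires with probability tending to one.

Hence $\Pp(|\hat\tau-\tau(B)|>5\theta)\to0$. Letting $\theta\to0$ slowly with $n$ shows that $\tau(B)$ is recoverable. For fixed $\theta$ there are finitely many stages. Each computes a feature from features of disjoint smaller boxes, in a bounded number of layers, with a number of operations proportional to the number of those boxes. The total is $O(n^2)$.
\end{proof}

\subsection{Visible parts and contours}

By the Mecke formula \cite{LP}, a statement holds almost surely for all leaves if it holds almost surely for a fixed leaf added to the scene, at almost every depth. In particular, Lemma \ref{visible} applies at the depth of every leaf, to any countable family of convex sets determined by that leaf's position and shape.

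\begin{proof}[Proof of Theorem \ref{main}(c)]
Let $O=\ell\cap\Omega$, which we may suppose nonempty. If $V_\ell$ is empty then $\mu_{t_\ell}(O)=0$ or $t_\ell>2$. In either case $U_{t_\ell}$ misses the closure of $O$. Finitely many nearer leaves then cover $O$, and all of them are present in $I_n$ for large $n$. We have seen that $U_t$ is empty for $t>2$, and almost surely no leaf has depth exactly 2. For $t<2$ we have $\E\mu_t(O)=|O|>0$, so a leaf at that depth is visible with positive probability.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}(b), for depths and visible parts]
Limits in probability of recoverable variables are recoverable, by a diagonal argument. So are measurable functions of countably many recoverable variables, since they can be approximated in probability by continuous functions of finitely many. It therefore suffices to read the visible leaves from the depth map. The map determines each $U_t\cap\Omega$, because $x\in U_t$ exactly when $\tau(B)\ge t$ for all dyadic $B\ni x$.

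We claim that, almost surely, the depths of the visible leaves are
\begin{equation}\label{list}
\{\tau(B):\ U_{\tau(B)}\cap B\text{ has positive Hausdorff dimension}\}.
\end{equation}
If $\ell$ is visible, choose $B\subset\ell$ meeting $V_\ell$. Then $\tau(B)=t_\ell$ and $\mu_{t_\ell}(B)>0$, so the dimension is at least $2-t_\ell$.

Conversely, $\tau=\tau(B)$ is a stopping time when the leaves are revealed in order of depth. The leaves deeper than $\tau$ form a fresh Poisson process. Suppose that no leaf of depth exactly $\tau$ meets $U_\tau\cap B$. Then this compact set is covered by the leaves with depth in $(\tau,\tau+\eta)$, for every $\eta>0$. But a compact set of dimension greater than $\eta$ escapes being covered with positive probability (Text \ref{cutouts}). So almost surely, in this case, the dimension is zero. This proves the claim. Distinct leaves have distinct depths, so running through the dyadic squares in a fixed order and deleting repetitions in \eqref{list} gives the list.

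Next, for a leaf $\ell$ of depth $t$,
\begin{equation}\label{behind}
\overline{\bigcup_{t'>t}U_{t'}}=U_t\setminus\ell .
\end{equation}
The inclusion from left to right is clear. For the other, let $E$ be a closed disc with rational center and radius, with $\ell$ removed. Adding $\ell$ to the scene does not affect $\tau(E)$, and $\Pp(\tau(E)=t)=0$ for almost every $t$. So if $E$ meets $U_t$, it meets some $U_{t'}$ with $t'>t$. This proves \eqref{behind}. Hence $V_\ell$ is what remains of $U_t\cap\Omega$ after removing the left side of \eqref{behind}, and this is determined by the depth map.
\end{proof}

\begin{proof}[Proof of Theorem \ref{contours}]
Apply Lemma \ref{visible} to the intersections of $\ell$ with rational open discs in $\Omega$. It shows that every point of the visible contour is a limit of points of $V_\ell$. The visible contour therefore equals $(\overline{V_\ell}\setminus V_\ell)\cap\Omega$, which the depth map determines.

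If $t<1$, arc length on a compact arc of $\partial\ell\cap\Omega$ has finite energy of some order greater than $t$. By Text \ref{cutouts}, with positive probability the uncovered part of the arc carries a nonzero measure without atoms, and so is infinite. An ellipse is determined by five of its boundary points. This proves (a).

If $t>1$, cover $\partial\ell$ by $O(1/\rho)$ squares of side $\rho$. With probability $1-O(\rho^{t-1})$, each lies within a nearer open leaf. Letting $\rho\to0$ proves (b).
\end{proof}

\subsection{Intensities}

It remains to recover $c_\ell$. Leaves of all intensities occur just in front of $\ell$, so a gate of fixed resolution cannot isolate it. We use a steep feature instead.

Let $h'$ be any function allowed in Section \ref{features}, with centered mean $z'$. Fix $\theta$, then a large $H$, and then $\eps\le\min(\eps_0(H),\theta/50)$ with $(90+3H)\eps\le1$. Let $s+5\eps\le2-4\theta$, and let $\phi$ be $(s,\eps,H)$-steep at side $R$.

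Let $f$ be an $(s,\eps)$-probe for $h'$ at side $\lfloor R^{1/p}\rfloor$, regarded as a feature of an $R$-box. By \eqref{delta} it is still a probe. If $p$ is large, its parameters satisfy $\lambda\le2\log R$ and $Ae^{-2\lambda}\ge R^{-3}$, and at every depth
\begin{equation}\label{crude}
|\delta M_\Lambda F(t,c)|\le4R^\eps Ae^{-(\lambda+\Lambda)t}.
\end{equation}
In a box of side $R^{10}$ take $m=\lfloor R^{10}/2\rfloor$, so that $\Lambda=9\log R-\beta$ and $\beta=O(1)$. Define
\[
\psi=\tfrac12\bigl(f(Q_1)-\overline{M_\Lambda F}(3)\bigr)\phi(Q_2).
\]
This feature is silent before $s$. By Lemma \ref{pair}, its tuning $\Psi$ satisfies
\begin{equation}\label{Psi}
2\Psi=M_\beta\bigl[(\delta M_\Lambda F)(M_\Lambda\Phi)\bigr]+O(R^{-9}e^{-2\Lambda s}).
\end{equation}

Fix $v\in[s+4\eps,s+5\eps]$ and put $Y=Ae^{-(\lambda+2\Lambda)v}W(v)$. Then $Y\ge R^{-7}e^{-2\Lambda v}\ge R^{-43}$, and the error in \eqref{Psi} is $O(R^{-1-3H\eps}Y)$. For large $H$, \eqref{steep} gives
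\[
M_\Lambda\Phi(v,c)\ge\tfrac12\kappa e^{-\Lambda v}W(v),\qquad
|M_\Lambda\Phi(t,c)|\le2e^{-\Lambda t}W(v)R^{-H(v-t)}\quad(t\le v).
\]
For the other factor in \eqref{Psi}, use \eqref{probe} when $t\ge s+2\eps$. Otherwise use \eqref{crude}, in which case $R^\eps\le R^{v-t}$. Since $\lambda+2\Lambda\le20\log R$, the product of the two factors is $O(YR^{-(H-21)(v-t)})$. The integral in $M_\beta$ gains a further factor $O(1/\log R)$. Therefore
\begin{equation}\label{color}
\Psi(v,c)=Y\bigl(\kappa'z'(c)+o(1)\bigr),\qquad
|\Psi(t,c)|\le C_1YR^{-H(v-t)/2}\quad(s\le t\le v),
\end{equation}
where $\kappa'=\kappa'(v,c,R)\ge1/C_1$. The constant $C_1$ does not depend on $H$, $\eps$ or $s$.

\begin{proof}[Proof of Theorem \ref{main}(b), for intensities]
Pool $\psi$ over a dyadic square $B$, with $R=\lfloor K^{\theta/100}\rfloor$ and $k=R^{10}$. Condition on the nearest leaf containing $B$ having depth $v\in[s+4\eps,s+5\eps]$ and intensity $c$. The error in Lemma \ref{pool} is $O(R^{53}K^{-\theta+5\eps}Y\bar N_v)=o(Y\bar N_v)$. By \eqref{color}, the boxes with $t_i<v$ contribute, in mean absolute value, at most a constant times
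\[
Y\bar N_v\int_0^\infty(\log K)\,K^xR^{-Hx/2}\,dx=O\Bigl(\frac{Y\bar N_v}{H\theta}\Bigr).
\]
Consequently
\[
\frac1{Y\bar N_v}\sum_i\psi(Q_i)=\kappa'z'(c)\frac{N_v}{\bar N_v}+\mathcal E_n,\qquad
\limsup_{n\to\infty}\E|\mathcal E_n|\le\frac{C_2}{H\theta},
\]
with $C_2$ independent of $H$, $\eps$ and $s$.

Suppose that the visible part of this leaf meets $B$. Then $v=\tau(B)$, and $N_v/\bar N_v$ has a positive limit that does not depend on $H$ or $\eps$. Provided $5\eps\le v\le2-5\theta$, the observer can use part (a) to choose a suitable $s$ among the multiples of $\eps/2$. At most three are suitable for any $v$. Taking $\theta$ small, then $H$ large, then $\eps$ small, the sign of the pooled sum equals the sign of $z'(c)$ on this event, whenever $z'(c)\ne0$, except with arbitrarily small probability.

Now take $h'(y)=\frac12\operatorname{Re}(\zeta e^{i\omega y})$, with $|\zeta|=1$ and $\omega\ne0$ small. Then
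\[
z'(c)=\tfrac12\operatorname{Re}\bigl[\zeta\,\hat\nu(\omega)\bigl(e^{i\omega c}-\hat\chi(\omega)\bigr)\bigr].
\]
For all but countably many $\zeta$ this is nonzero for $\chi$-almost every $c$. Its signs, over a countable dense set of such $\zeta$, determine the direction of $e^{i\omega c}-\hat\chi(\omega)$. Since $\hat\chi(\omega)$ lies strictly inside the unit circle, they determine $e^{i\omega c}$. Two frequencies with an irrational ratio determine $c$.

Finally, for a leaf $\ell$ in the list, use the depth map to choose a point of $V_\ell$ and dyadic squares $B_j$ shrinking to it. For all large $j$, $\ell$ is the nearest leaf containing $B_j$. The estimate from $B_j$ therefore converges to $c_\ell$ on an event whose probability tends to one with $j$. A diagonal argument completes the proof.
\end{proof}

\renewcommand\thesection{S\arabic{section}}
\renewcommand\thetheorem{S\arabic{theorem}}
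\setcounter{section}{0}
\setcounter{theorem}{0}

\section*{Supporting Information}

\section{Masses of classes of leaves}

\begin{lemma}\label{masses}
Let sizes range over $[r_0,\infty)$, and let $Q$ be a $k$-box with $k\ge2a_+r_0$.
\begin{enumerate}
\item[(a)] For $\rho\ge k$, the leaves of diameter at least $\rho$ that cut $Q$ have mass $O(k/\rho)$.
\item[(b)] If $Q$ lies in a $K$-box, the leaves that contain $Q$ but not the $K$-box have mass $\log(K/k)$.
\item[(c)] For $m\ge3k$, let $\Lambda(m)$ be the mass of the leaves that contain $Q$ but not $Q+(m,0)$. It is unchanged if the two boxes are exchanged, and
\[
\Lambda(m)=\log(m/k)+O(1),\qquad \Lambda(m+1)-\Lambda(m)=O(k/m).
\]
\end{enumerate}
\end{lemma}

\begin{proof}
A leaf of size $r$ has perimeter $O(r)$. When $r$ is at least of order $k$, the positions at which it cuts $Q$ therefore have area $O(rk)$. Integrating against $r^{-3}dr$ gives (a).

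The positions at which it contains $Q$ have mean area $r^2\alpha(r/k)$. Here $0\le\alpha\le1$, $\alpha(y)=0$ for $y\le1/(2a_+)$, and $\alpha(y)=1-O(1/y)$. The mass in (b) is the Frullani integral
\[
\int_0^\infty\bigl(\alpha(r/k)-\alpha(r/K)\bigr)\frac{dr}r=\log(K/k).
\]

For each size, equally many leaves contain $Q$ and its translate, which gives the symmetry in (c). The upper bound on $\Lambda(m)$ follows from (b). The lower bound follows by counting the leaves that contain $Q$ and have $r<m/(2a_+)$. A leaf counted by just one of $\Lambda(m)$ and $\Lambda(m+1)$ has diameter at least $m$ and cuts a fixed $(k+1)$-box, so (a) bounds their difference.
\end{proof}

\section{The uncovered set}\label{cutouts}

We use the original units, and the standard martingale construction for random cutouts \cite{Zahle,Kahane}. Let $\mathcal F_\rho$ be generated by the leaves with $r\ge\rho$, and let $U_t^\rho$ be the set left uncovered by those nearer than $t$. For $x,y$ in a bounded region,
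\[
\Pp(x\in U_t^\rho)=\rho^t,\qquad \Pp(x,y\in U_t^\rho)=O(\rho^{2t}|x-y|^{-t}).
\]
Let $\pi$ be a finite measure with compact support and finite $t$-energy, meaning $\iint|x-y|^{-t}\pi(dx)\pi(dy)<\infty$. The measures $\rho^{-t}\one_{U_t^\rho}\,\pi$ form a martingale as $\rho\downarrow0$, with total mass bounded in $L^2$. They converge to a measure with mean $\pi$, supported on $U_t$. If $\pi$ has finite $(t+\eta)$-energy, the limit has finite $\eta$-energy almost surely.

By Frostman's lemma, a compact set of dimension greater than $t$ therefore meets $U_t$ with positive probability. For $t<2$, applying the construction locally to Lebesgue measure defines $\mu_t$. Any set of positive $\mu_t$-measure has dimension at least $2-t$.

\begin{lemma}\label{visible}
Let $O$ be bounded, open and convex. For all but countably many $t\in(0,2)$, almost surely, $U_t\cap\bar O\neq\emptyset$ implies $\mu_t(O)>0$.
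\end{lemma}

\begin{proof}
Let $t$ be a continuity point of the monotone function $\Pp(U_t\cap\bar O\ne\emptyset)$. Dilate each leaf $x+rS$ nearer than $t$ to $x+arS$, where $a>1$, and let $\tilde U\subset U_t$ be the set left uncovered. Apart from those whose new size exceeds 1, the dilated leaves are distributed like the leaves nearer than $a^2t$. Hence
\[
\Pp(\tilde U\cap\bar O\neq\emptyset)\ge\Pp(U_{a^2t}\cap\bar O\neq\emptyset)-O(a-1).
\]
So almost surely, if $U_t$ meets $\bar O$, then $\tilde U$ does for some rational $a>1$.

Fix $a$, and suppose that some $x\in\bar O$ avoids the dilations of the leaves with $r\ge\rho$. This event belongs to $\mathcal F_\rho$. By convexity, $x$ is at distance at least $(a-1)a_-\rho$ from each of those leaves. For small $\rho$, the set $U_t^\rho\cap O$ then contains a disc whose radius is a fixed multiple of $\rho$. By scale invariance, the smaller leaves leave positive measure in this disc with a fixed positive probability. Thus $\Pp(\mu_t(O)>0\mid\mathcal F_\rho)$ stays bounded away from zero on the event that $\tilde U$ meets $\bar O$. L\'evy's zero--one law completes the proof.
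\end{proof}

\begin{lemma}\label{count}
Let $B$ be a dyadic square, viewed at resolution $n$, with the boxes of Section \ref{poolsection}. For $t\le2-4\theta$, the ratio $N_t/\bar N_t$ converges in $L^2$ to $C_{B,t}\,\mu_t(B)$, where $C_{B,t}>0$ depends only on $B$, $t$ and the model.
\end{lemma}

\begin{proof}
The leaves of the scene that contain a given $k$-box have mass $\int_0^n\alpha(r/k)\,dr/r$. This exceeds $\log(K/k)$ by a quantity that converges to a constant depending only on $B$ and the model. So $\E N_t/\bar N_t$ has a positive limit.

Fix $\rho$. The boxes shrink to points and equidistribute in $B$, and finitely many leaves with $r\ge\rho$ and depth less than $t$ meet $B$. Hence
\[
\frac{\E[N_t\mid\mathcal F_\rho]}{\E N_t}\longrightarrow\frac{\rho^{-t}|U_t^\rho\cap B|}{|B|}
\]
almost surely and boundedly. Given $\mathcal F_\rho$, boxes more than $2a_+\rho$ apart have independent local backdrops. Summing \eqref{second} over the closer pairs bounds the mean conditional variance by $(O(\rho^{2-t})+o(1))\bar N_t^2$. Letting $n\to\infty$ and then $\rho\to0$ proves the lemma.
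\end{proof}

\end{document}
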